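# Exponential Lower Bounds for Stochastic Gradient Twin Support Vector Machines with Step Size 1/t

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient twin support vector machines (SGTSVM) were proposed as a fast alternative to PEGASOS that is insensitive to sampling. We show that, with the standard step size $1/t$, independent uniform sampling can slow SGTSVM exponentially. The main result concerns the Gaussian kernel with $d$ centres taken from the data and at least $\sqrt d$ positive samples. It holds for all fixed parameters and every pair of class distributions with densities and bounded supports. With probability tending to one as $d\to\infty$, the objective stays above its initial value for $2^{\Omega(d)}$ iterations. Reaching a fixed accuracy then takes $G^{1+o(1)}=2^{\Theta(d)}$ iterations, where $G$ is the largest norm of an iterate. If the quadratic term is not sampled, $G$ is still exponential, but polynomially many iterations suffice. In the linear case, the worst-case iteration count is $2^L$ up to polynomial factors, where $L$ is the largest curvature of a sampled quadratic term. The lower bound uses four samples. PEGASOS classifies all of them correctly after one step, while SGTSVM, with high probability, misclassifies all of them for exponentially many steps.

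## 1. Introduction

Twin support vector machines (TWSVM) [1, 2] classify with two nonparallel hyperplanes. Each is fitted to one class by a quadratic loss and pushed away from the other class by a hinge loss. For large datasets, Wang, Shao, Bai, Liu and Deng [3] proposed SGTSVM, which trains TWSVM by stochastic gradient descent (SGD) with the step size $1/t$ of PEGASOS [4]. They argue that fitting all samples makes SGTSVM less sensitive to sampling than PEGASOS. Their guarantees involve a bound $G_1$ on the norms of the iterates, or hold after sufficiently many iterations. Neither quantity is estimated. We determine how far such guarantees can be improved.

A toy example shows the difficulty. Along a direction where the quadratic term has integer curvature $\ell$, the suitably rescaled iterate is multiplied by $1-\ell/t$ at step $t$. The product of these factors grows to about $2^\ell/\sqrt\ell$ and then vanishes at $t=\ell$. This well-known explosion therefore costs only $\ell$ steps. Now tilt the direction slightly at each step, according to a random sign $\xi_t$. A residue proportional to
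$$\sum_{t=1}^{\ell}(-1)^t\binom{\ell}{t}\xi_t$$
is left in a direction where the quadratic term is almost flat. The sum has modulus $1$ for constant signs, but is typically exponential for random signs. Essentially only the regularizer removes the residue, at the rate $1/t$.

We prove that for nonlinear SGTSVM this behaviour needs no special construction. With step size $1/t$ and independent uniform sampling, our contributions are as follows.

(i) Linear SGTSVM reaches a given expected accuracy within $2^L$ iterations, up to polynomial factors, and the factor $2^L$ is necessary. On the four samples that show this, it misclassifies the entire training set for exponentially long, even with mini-batches of polynomial size (Theorem 3.1).

(ii) Consider the Gaussian kernel with $d$ centres, fixed parameters, and any class distributions with densities and bounded supports (Assumption A). With high probability, SGTSVM needs $2^{\Theta(d)}$ iterations. For the full kernel, $d$ is the number of samples. The upper and lower exponents approach each other as the kernel widens (Theorem 3.2).

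(iii) In the same setting, the iteration count is $G^{1+o(1)}$, where $G$ is the smallest valid value of $G_1$. The termination test of [3] stops after $G^{1/2+o(1)}$ iterations and returns a vector of norm $G^{1/2+o(1)}$ (Theorem 3.2 and Corollary 3.1).

(iv) The slowdown is caused by sampling the quadratic term. If that term is replaced by its mean, the iterates still explode, but the iteration count is polynomial (Corollary 3.2).

Section 2 recalls the methods and the earlier results. Section 3 contains the bounds and their proofs, and Section 4 concludes.

## 2. Related Works

There are $m_1$ positive and $m_2$ negative samples in $\mathbb R^n$. A sample $x$ is represented by $z=(x^\top,1)^\top$ in the linear case, and by
$$z(x)=\big(K(x,\tilde x_1),\dots,K(x,\tilde x_d),1\big)^\top,\qquad K(x,x')=\exp(-\mu\|x-x'\|^2),$$
in the nonlinear case. The centres $\tilde x_j$ are all the samples (full kernel) or some of them (reduced kernel). The represented classes are $Z_1$ and $Z_2$, and $M$ is an upper bound on the norms of their elements.

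### 2.1. PEGASOS

PEGASOS [4] applies SGD with step size $1/t$ to $\frac12\|w\|^2$ plus a multiple of the average hinge loss. It starts at zero and predicts by the sign of $w^\top x$. Each later iterate is a nontrivial nonnegative combination of the samples multiplied by their labels.

### 2.2. TWSVM

The first hyperplane $u=(w^\top,b)^\top$ of TWSVM [1, 2] is the minimizer $u^*$ of
$$f(u)=\frac12\|u\|^2+\frac{c_1}{2m_1}\sum_{z\in Z_1}(u^\top z)^2+\frac{c_2}{m_2}\sum_{\hat z\in Z_2}(1+u^\top\hat z)_+ .\tag{1}$$
Up to the sign of $u$, the second solves the same problem with the classes exchanged and with parameters $c_3,c_4$. A point is assigned to the class of the nearer hyperplane. Note that $f(0)=c_2$ and $f(u)\ge\frac12\|u\|^2$.

### 2.3. SGTSVM

SGTSVM [3] starts from $u_1=0$, draws $z_t\in Z_1$ and $\hat z_t\in Z_2$, and sets
$$u_{t+1}=u_t-\frac1t\nabla_t,\qquad \nabla_t=(I+c_1z_tz_t^\top)u_t-v_t,\qquad v_t=-c_2\hat z_t\,\mathbf 1[1+u_t^\top\hat z_t>0].\tag{2}$$
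The second hyperplane is updated in the same way. Draws are independent and uniform, except in statements made for every sample sequence. The termination test is left out until Corollary 3.1. We write
$$L=c_1M^2,\qquad V=c_2M,\qquad t_1=\lceil L\rceil+3,\qquad H=\frac{c_1}{m_1}\sum_{z\in Z_1}zz^\top,$$
$$G=\sup_t\|u_t\|,\qquad T_\varepsilon=\min\{t\ge2: f(u_t)\le f(u^*)+\varepsilon\}.$$
For comparison, the *mean variant* replaces $c_1z_tz_t^\top$ by $H$ in (2). It keeps the step sizes and still samples the hinge term.

### 2.4. Early Divergence of SGD

It is known that large initial steps make SGD explode. The upper bounds of Moulines and Bach [5] contain a factor exponential in the squared smoothness constant. Toulis and Airoldi [6, Lemma 2.1] identified the peak of order $2^L/\sqrt L$ for steps $1/t$. Further quadratic examples appear in [7, 8]. Grimmer and Li [9] treat strongly convex sums of smooth and Lipschitz terms, which include (1), and obtain rates with a constant that can be exponentially large. These results give upper bounds on the error or describe the height of the explosion. Corollary 3.2 shows that the height alone implies no exponential lower bound on the iteration count.

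The closest iteration lower bound is due to Yang, Li, Fatkhullin and He [10]. It is exponential, and concerns steps $\eta/\sqrt t$ without strong convexity. Its hard function is built so that the exploding iterate lands in a flat valley. Our objectives are strongly convex, the slowdown disappears without sampling, and Theorem 3.2 holds for every admissible distribution.

The toy example is related to the classical amplification of rounding errors in Richardson iteration with large steps; see [11] for a modern account. Our proofs use invariant cones and products of singular values, which are standard tools for random matrix products [12].

## 3. Sensitivity of SGTSVM

We first give upper bounds, then treat the linear and nonlinear cases.

### 3.1. Upper Bounds

Put $y_t=tu_{t+1}$. Then (2) becomes
$$y_1=v_1=-c_2\hat z_1,\qquad y_{t+1}=A_ty_t+v_{t+1},\qquad A_t=I-\frac{c_1}{t}z_{t+1}z_{t+1}^\top .\tag{3}$$
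With $P_{s,t}=A_{t-1}\cdots A_s$ and $P_{t,t}=I$, we have
$$y_t=P_{s,t}y_s+\sum_{j=s+1}^tP_{j,t}v_j,\qquad \|A_j\|\le\max\{1,L/j-1\},\qquad\|v_j\|\le V.\tag{4}$$
For a fixed dataset, $A_s,A_{s+1},\dots$ are independent of each other and of $y_1,\dots,y_s$. For every integer $N\ge1$,
$$\frac{2^{N-1}}{N}\le\prod_{j\le N/2}\Big(\frac Nj-1\Big)=\binom{N-1}{\lfloor N/2\rfloor}\le2^{N-1}.\tag{5}$$
The hinge part of $f$ is $V$-Lipschitz. Optimality therefore gives $\|u^*\|\le\|(I+H)u^*\|\le V$, and
$$f(u)-f(u^*)\le\tfrac{1+L}{2}\|u-u^*\|^2+2V\|u-u^*\|.\tag{6}$$

The following estimates are routine. We include them to measure the sharpness of the lower bounds.

**Lemma 3.1.**

(i) For every sample sequence, $G\le2^LV$.

(ii) For every sample sequence, the mean variant has $\|u_t\|\le V$ for all $t\ge t_1$.

(iii) For both methods and all $T\ge s\ge t_1$,
$$\mathbb E\big[\|u_T-u^*\|^2\mid u_1,\dots,u_s\big]\le\frac{s^2}{T^2}\|u_s-u^*\|^2+\frac{4(L+2)^2V^2}{T}.$$

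*Proof.* (i) By (4) and (5) with $N=\lceil L\rceil$, all $\|P_{s,t}\|\le2^L$. Hence $\|y_t\|\le t2^LV$.

(ii) Now $A_j=I-H/j$. Let $h\in(0,L]$ be an eigenvalue of $H$, and let $N=\lceil h\rceil$. Then $\prod_{j\le N}|1-h/j|\le(N-1)!/N!\le1$, and the later factors lie in $[0,1]$. The factors exceeding one come first, so the bound $1$ survives the deletion of any initial segment. Thus $\|P_{s,t}\|\le1$ for all $s\le t$ when $t>\lceil L\rceil$, and $\|y_t\|\le tV$.

(iii) Let $\Delta_t=u_t-u^*$ and condition on the past. Since $\mathbb E\nabla_t\in\partial f(u_t)$ and $0\in\partial f(u^*)$,
$$\Delta_t^\top\mathbb E\nabla_t\ge\|\Delta_t\|^2+\Delta_t^\top H\Delta_t.$$
Splitting $u_t=\Delta_t+u^*$ in (2) gives, for both methods,
$$\mathbb E\|\nabla_t\|^2\le2\|\Delta_t\|^2+2(L+2)\Delta_t^\top H\Delta_t+2(L+2)^2V^2.$$
For $t\ge t_1$ it follows that
$$\mathbb E\|\Delta_{t+1}\|^2\le(1-2/t+2/t^2)\|\Delta_t\|^2+2(L+2)^2V^2/t^2.$$
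Multiply by $(t+1)^2$ and sum, using $(t+1)^2(1-2/t+2/t^2)\le t^2$ and $(1+1/t)^2\le2$ for $t\ge3$. ∎

By (6), the expected gap of SGTSVM is at most $\varepsilon$ after $2^L\,\mathrm{poly}(L,V,1/\varepsilon)$ iterations. For the mean variant, $\mathrm{poly}(L,V,1/\varepsilon)$ iterations suffice.

### 3.2. Linear Case

Let $\ell$ be a large integer, $\alpha=\sqrt{\ell-1}$ and $\beta=\ell^{-5/2}$. Take $c_1=c_2=c_3=c_4=1$ and the samples
$$(\alpha,\pm\beta,0)\ \text{ in class }+1,\qquad(-\alpha,0,\pm\beta)\ \text{ in class }-1.\tag{7}$$
Here $L=M^2=\ell+\ell^{-5}$. In this subsection each step may average the sub-gradients of $B$ independent pairs. The method of [3] has $B=1$.

**Theorem 3.1.** For the dataset (7), the following hold.

(i) TWSVM classifies all four samples correctly. So does PEGASOS after every iteration, for every sample sequence.

(ii) With probability $1-o(1)$ as $\ell\to\infty$, uniformly in $B$, SGTSVM misclassifies all four samples after every iteration $t$ with
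$$\ell^2\le t\le T:=\frac{2^\ell}{\ell^7\sqrt B}.$$
Moreover, $\|u_{t+1}\|\ge\ell^4$ for these $t$.

*Proof.* (i) By symmetry and uniqueness, $u^*=(w,0,0,b)^\top$. Its values on the two classes are $g_\pm=\pm\alpha w+b$. In these variables,
$$f=\frac{(g_+-g_-)^2}{8\alpha^2}+\frac{(g_++g_-)^2}{8}+\frac{g_+^2}{2}+(1+g_-)_+.$$
Stationarity in $g_+$ gives $(5+\alpha^{-2})g_+=-(1-\alpha^{-2})g_-$. Also $u^*\ne0$, because $\nabla f(0)\neq0$. Hence $|g_+|<|g_-|$ and $w\ne0$. The isometry $(x_1,x_2,x_3)\mapsto(-x_1,x_3,x_2)$ exchanges the classes and the two hyperplanes, so each sample is nearer to its own hyperplane.

For PEGASOS, it suffices to note that the samples multiplied by their labels have positive pairwise inner products.

(ii) Let $\delta=\ell^{-3}$, $e_1=(\alpha,0,0,1)^\top/\sqrt\ell$ and $e_2=(0,1,0,0)^\top$. The positive samples are $\sqrt\ell(e_1\pm\delta e_2)$. The negative ones satisfy $\hat z^\top e_1=-(\ell-2)/\sqrt\ell$ and $\hat z^\top e_2=0$. Write
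$$y_t=\frac{\ell-2}{\sqrt\ell}(p_te_1+q_te_2+r_t),\qquad r_t\perp e_1,e_2.$$
Then $p_1=1$, $q_1=0$, $\|r_t\|\le2t$, and
$$p_{t+1}=\Big(1-\frac\ell t\Big)p_t-\frac{\ell\delta}{t}\xi_tq_t+\pi_{t+1},\qquad q_{t+1}=\Big(1-\frac{\ell\delta^2}{t}\Big)q_t-\frac{\ell\delta}{t}\xi_tp_t.\tag{8}$$
The $\xi_t$ are independent averages of $B$ random signs, and $\pi_t\in[0,1]$ comes from the hinge term. Put $\phi_{s,t}=\prod_{j=s}^{t-1}(1-\ell/j)$.

*The first $\ell$ steps.* Let $\Pi_t=\prod_{j<t}\max\{1,\ell/j-1\}$. This sequence is nondecreasing, with $\Pi_2=\ell-1$, $\Pi_3=\binom{\ell-1}{2}$ and $\Pi_\ell=O(2^\ell/\sqrt\ell)$. In particular, $\sum_{s=2}^\ell\Pi_s^{-1}=O(1/\ell)$.

We have $\|A_j\|\le(1+2\delta^2)\max\{1,\ell/j-1\}$, so $\|P_{s,t}\|\le2\Pi_t/\Pi_s$ for $t\le\ell$. Then (4) gives $|p_t|=O(\Pi_t)$, and (8) gives $|q_t|=O(\ell^2\delta\Pi_t)$. Substituting back into (8), for $t\le\ell$,
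$$|p_t-\phi_{1,t}|\le\sum_{s=2}^t\frac{\Pi_t}{\Pi_s}\big(1+\ell\delta|q_{s-1}|\big)=O(\Pi_t/\ell).$$
Now unroll the recursion for $q_t$. The products of the factors $1-\ell\delta^2/j$ are $1-O(\ell^{-4})$, and $-\frac\ell s\phi_{1,s}=(-1)^s\binom\ell s$. Thus, for $t\in\{\ell,\ell+1\}$,
$$\frac{q_t}{\delta}=S+O\Big(\Pi_\ell\sum_{s\le\ell}\frac{|\xi_s|}{s}\Big),\qquad S=\sum_{s=1}^\ell(-1)^s\binom\ell s\xi_s.$$
The error term has expectation $O(2^\ell\ell^{-1/2}B^{-1/2}\ln\ell)$.

The sum $S$ is a weighted sum of independent signs, with variance $(\binom{2\ell}{\ell}-1)/B=\Theta(4^\ell\ell^{-1/2}/B)$. Its largest weight is $O(\ell^{-1/4})$ times its standard deviation. By the Berry–Esseen theorem and Markov's inequality, with probability $1-o(1)$ the number $Q=\delta S$ satisfies
$$|Q|\ge\delta2^\ell\ell^{-1/3}B^{-1/2}=\ell^{11/3}T,\qquad q_\ell=(1+o(1))Q,\qquad q_{\ell+1}=(1+o(1))Q.\tag{9}$$
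We work on this event, where $T=o(\delta|Q|)$.

*The later steps.* For $t>\ell$ we have $\phi_{\ell,t}=0$. Therefore
$$\Big|p_t+\delta\sum_{s=\ell}^{t-1}\omega_{s,t}\xi_sq_s\Big|\le t,\qquad\omega_{s,t}=\frac\ell s\phi_{s+1,t}=\phi_{s+1,t}-\phi_{s,t}.\tag{10}$$
The weights are nonnegative and sum to one. Since $\omega_{s+1,t}/\omega_{s,t}=s/(s+1-\ell)\ge1$, they are at most $\ell/(t-1)$.

Suppose $|q_s|\le2|Q|$ for $\ell\le s\le t$, where $\ell<t\le T$. Then (10) gives $|p_t|\le3\delta|Q|$, and (8) gives $|q_{t+1}-q_t|\le5\ell\delta^2|Q|/t$. These increments sum to at most $5\ell^2\delta^2|Q|$. By induction, uniformly for $\ell<t\le T$,
$$q_t=(1+o(1))Q,\qquad p_t=-\delta Q(\bar\xi_t+o(1)),\qquad\bar\xi_t=\sum_s\omega_{s,t}\xi_s.$$
Hoeffding's inequality gives $\Pr(|\bar\xi_t|>1/4)\le2\exp(-(t-1)/(32\ell))$. The sum of these bounds over $t\ge\ell^2$ is $o(1)$, so we may assume $|\bar\xi_t|\le1/4$ for all such $t$.

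*The classifier.* Let $\ell^2\le t\le T$. The first three coordinates of $p_te_1+q_te_2+r_t$ have norm $(1+o(1))|Q|$. Recall that $\beta=\delta\sqrt\ell$. The distance from a positive sample to the first hyperplane is
$$\frac{\sqrt\ell\,|p_t\pm\delta q_t|}{(1+o(1))|Q|}\ge(3/4-o(1))\beta.$$
The distance from a negative sample is at most
$$\frac{M(|p_t|+\|r_t\|)}{(1+o(1))|Q|}\le(1/4+o(1))\beta.$$
By symmetry, with probability $1-o(1)$ the same holds for the second hyperplane with the classes exchanged. Every sample is then nearer to the wrong hyperplane. Finally, (9) gives $\|u_{t+1}\|\ge(1-o(1))\sqrt\ell\,|Q|/T\ge\ell^4$. ∎

Thus the factor $2^L$ in the upper bound is sharp up to a polynomial.

### 3.3. Nonlinear Case

The example (7) has specially placed samples of large norm. With a kernel, ordinary bounded data suffice.

**Assumption A.** The dimension $n$, the parameters $c_1,c_2,\mu>0$ and the class distributions are fixed. Both distributions have Lebesgue densities and are supported in the ball $\Omega=\{\|x\|\le R\}$. The samples are independent. The $d$ centres are distinct samples, selected independently of the sample values. Finally, $m_1\ge\sqrt d$ and $m_2\ge1$.

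Assumption A holds for the rest of Section 3, and limits are taken as $d\to\infty$. We set $M^2=d+1$, so that $L=c_1(d+1)$, and define
$$\rho=\exp(-8\mu R^2),\qquad\lambda=1-\sqrt{1-\rho^2},\qquad\Lambda=\lambda L,\qquad t_0=\lfloor\Lambda/2\rfloor+1.$$
Then $0<\lambda\le\rho$, and any two represented samples satisfy $\rho M^2\le z^\top z'\le M^2$.

We first show that the explosion occurs in every order of sampling.

**Lemma 3.2.** Let $d$ be so large that $\Lambda\ge4$ and $c_2\rho M^2\ge1$. For every sample sequence, both SGTSVM and its mean variant satisfy
$$\|y_{t_0}\|\ge\rho V2^{\Lambda-2}/\Lambda,\qquad\min\{\|u_{t+1}\|,\|u_{t+1}-u_t\|\}\ge\rho V\quad(1\le t\le t_0).$$

*Proof.* For a vector $a$, let $\underline a$ and $\overline a$ be the minimum and maximum of $z^\top a$ over $Z_1\cup Z_2$. Let $\kappa=\rho/\lambda$ and
$$\mathcal C=\{a:\ \underline a>0,\ \overline a\le\kappa\underline a\}.$$
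This is a convex cone. It contains every sample, because $\kappa\ge1/\rho$.

Let $a\in\mathcal C$, $t\le\Lambda/2$, $a'=-A_ta$ and $h=z_{t+1}^\top a\ge\underline a$. Then
$$\underline{a'}\ge\frac{\rho L}{t}h-\kappa\underline a=\kappa\Big(\frac\Lambda th-\underline a\Big),\qquad\overline{a'}\le\frac Lth-\underline a.$$
Since $\kappa^2\lambda=2-\lambda$, these give
$$\kappa\underline{a'}-\overline{a'}\ge(1-\lambda)\Big(\frac Lth-\frac2\lambda\underline a\Big)\ge0.$$
So $a'\in\mathcal C$ and $\underline{a'}\ge(\Lambda/t-1)\underline a$. Averaging over $z_{t+1}$ gives the same conclusions for the mean variant.

Let $a_t=(-1)^ty_t$ and $\Gamma_t=\prod_{j<t}(\Lambda/j-1)$. We have $\Gamma_1=1$, and $\Gamma_t\ge\Lambda-1\ge t$ for $2\le t\le t_0$. We claim that
$$a_t\in\mathcal C,\qquad\underline{a_t}\ge c_2\rho M^2\Gamma_t\qquad(1\le t\le t_0).\tag{11}$$
This holds for $a_1=c_2\hat z_1$. For the induction, use $a_{t+1}=-A_ta_t+(-1)^{t+1}v_{t+1}$. If $t$ is even, the last term is zero or lies in $\mathcal C$. If $t$ is odd, then $\hat z^\top u_{t+1}=-\hat z^\top a_t/t\le-1$ for every $\hat z\in Z_2$, so $v_{t+1}=0$. This proves (11).

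Thus $\|y_t\|\ge\rho V\Gamma_t$, and (5) with $N=\lfloor\Lambda\rfloor$ gives the first assertion. By (11), the numbers $z^\top u_{t+1}$ alternate in sign and have modulus at least $\rho VM$. This gives the second. ∎

### 3.4. Analysis of the Recovery Time

It remains to show that the later steps cannot undo the explosion. For $\theta\in\mathbb R^{d+1}$, let $g_\theta(x)=\theta^\top z(x)$ and $\|\theta\|_\Omega=\sup_\Omega|g_\theta|$. Put
$$k=\lceil(\ln d)^{n+2}\rceil,\qquad D=\lceil d^{1/(4n)}\rceil.$$
We use two published results.

- **Remez inequality** [13]. If $g$ is a polynomial of degree at most $D$ on $\mathbb R^n$ and $E\subset\Omega$ has positive volume $|E|$, then $\sup_\Omega|g|\le(4n|\Omega|/|E|)^D\sup_E|g|$.
- **Vapnik–Chervonenkis bound** [14]. For $m$ i.i.d. points and a class of sets of VC dimension $v$, the expected largest difference between empirical and true probabilities is $O(\sqrt{v/m})$. The sets $\{|g|\le1\}$, with $g$ a polynomial of degree at most $D$, have $v=O((D+1)^n)$.

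**Lemma 3.3.** There is a sequence $\epsilon_d\to0$ such that, with probability $1-o(1)$, the dataset has the following properties.

(i) On a subspace $U_0$ of codimension at most $k$, we have $\|\theta\|_\Omega\le d^{-2}\|\theta\|$.

(ii) On a subspace $U_1$ of dimension $3k$, we have $\|\theta\|_\Omega\ge2^{-D}\|\theta\|$.

(iii) For every unit vector $\theta$ with $\|\theta\|_\Omega\ge2^{-D}$, at most $\epsilon_dm_1$ samples $z\in Z_1$ satisfy $|\theta^\top z|\le D^{-D}$.

*Proof.* Let $\|\theta\|=1$ and $x\in\Omega$. The entire function $\zeta\mapsto g_\theta(\zeta x)$ has modulus at most $M\exp(4\mu R^2|\zeta|^2)$ for $|\zeta|\ge1$. Let $g_{\theta,N}$ be the Taylor polynomial of $g_\theta$ at zero of degree $N$. Cauchy's estimate on $|\zeta|=\sqrt N$ gives, for all $N$ above a constant,
$$\sup_\Omega|g_\theta-g_{\theta,N}|\le M\exp(4\mu R^2N)\sum_{j>N}N^{-j/2}\le MN^{-N/3}.\tag{12}$$

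(i) Take $N=\lceil\ln d\rceil$ and $U_0=\{\theta:g_{\theta,N}=0\}$. For large $d$, the codimension is at most $(N+1)^n\le k$, and the right side of (12) is at most $d^{-2}$.

(ii) Scan the centres, and keep one whenever it is at distance at least $k^{-2}$ from those already kept. A union of $3k$ balls of radius $k^{-2}$ has volume $O(1/k)$, so it has probability $o(1)$ under both distributions. Until $3k$ centres are kept, each is therefore kept with conditional probability at least $1/2$. As $k=o(d)$, we obtain $3k$ such centres with probability $1-o(1)$.

Let $U_1$ consist of the vectors supported on their coordinates. For a unit $\theta\in U_1$ and $\nu>0$, put
$$F_\nu=\sum_{i,j}\theta_i\theta_j\exp(-\nu\|\tilde x_i-\tilde x_j\|^2)=\mathbb E_{\omega\sim N(0,2\nu I)}\Big|\sum_j\theta_j\exp(\mathrm i\,\omega^\top\tilde x_j)\Big|^2.$$
We compare two values of $\nu$, following the Fourier approach to kernel matrices in [15]. For $\nu=k^5$, separation gives $F_\nu\ge1-3k\exp(-k)\ge1/2$. The integrand is at most $3k$. By Markov's inequality, the region $\|\omega\|^2>k^7$ contributes at most $6n/k\le1/4$. On the remaining region, the density of $N(0,2\mu I)$ is at least $\exp(-k^7/(4\mu))$ times that of $N(0,2k^5I)$. Hence
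$$\sqrt{3k}\,\|\theta\|_\Omega\ge\sum_i\theta_ig_\theta(\tilde x_i)=F_\mu\ge\tfrac14\exp(-k^7/(4\mu)).$$
Since $k^7=o(D)$, (ii) follows.

(iii) For $N=D$ and large $d$, the error in (12) is at most $D^{-D/4}$. Hence $\sup_\Omega|g_{\theta,D}|\ge2^{-D-1}$, and every sample in question lies in
$$E=\{x\in\Omega:|g_{\theta,D}(x)|\le2D^{-D/4}\}.$$
The Remez inequality gives $|E|\le16nD^{-1/4}|\Omega|$. By absolute continuity, $E$ has probability $o(1)$, uniformly in $\theta$ and in the centres. The Vapnik–Chervonenkis bound applies with $v=O(d^{1/4})=o(m_1)$. It transfers this estimate to the positive samples, simultaneously for all polynomial sublevel sets. In particular, the dependence of $g_{\theta,D}$ on the data causes no difficulty. ∎

The next lemma is the main step. With high probability, a product of the $A_j$ strongly contracts only a few directions, and a single random draw moves a vector away from those directions. Put
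$$\eta=\exp(-d/\ln d).$$

**Lemma 3.4.** Let $d$ be large, and fix a dataset with the properties in Lemma 3.3. Suppose that either $s\le t\le t_1$, or $s=t_1\le t\le4^L$. Then every fixed vector $a$ satisfies
$$\Pr\big(\|P_{s,t}a\|<\eta\|a\|\big)\le2\epsilon_d+1/k.$$

*Proof.* We may assume $a\ne0$ and $s<t$. Let $\sigma=(2t_1)^{-t_1/k}$, so that $\sigma\le1/2$ and $\ln(1/\sigma)=O(d/\ln^2d)$. Call a matrix *regular* if at most $2k$ of its singular values are below $\sigma$.

*One draw.* Let $P$ be a fixed regular matrix, let $j\le t_1$, and suppose $\|a\|_\Omega\ge d^{-2}\|a\|$. We claim that
$$\Pr\big(\|PA_ja\|<2\eta\|a\|\big)\le2\epsilon_d.\tag{13}$$
As $3k>2k+1$, there is a unit $\theta\in U_1$ orthogonal both to $a$ and to the right singular vectors of $P$ with singular values below $\sigma$. With $z=z_{j+1}$,
$$\|PA_ja\|\ge\sigma|\theta^\top A_ja|=\frac{\sigma c_1}{j}\,|\theta^\top z|\,|a^\top z|.$$
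Apply Lemma 3.3(iii) to $\theta$ and to $a/\|a\|$. Except with probability $2\epsilon_d$, the right side is at least $\sigma c_1D^{-2D}\|a\|/t_1$. This exceeds $2\eta\|a\|$ for large $d$, proving (13).

*The case $s=t_1$.* All factors have norm at most one. For $t_1\le i\le t$ we have $P_{i,t}-I=\sum_{j=i}^{t-1}P_{j+1,t}(A_j-I)$. Consequently, whenever $\|\theta\|_\Omega\le d^{-2}\|\theta\|$,
$$\|P_{i,t}\theta-\theta\|\le c_1Md^{-2}(1+L\ln4)\|\theta\|\le\tfrac12\|\theta\|.\tag{14}$$
If $\|a\|_\Omega\le d^{-2}\|a\|$, this finishes the case. Otherwise, (14) on $U_0$ shows that $P_{s+1,t}$ is always regular. Condition on it and apply (13) with $j=s$.

*The case $t\le t_1$.* We first show that each $P_{i,t}$ is regular with probability at least $1-1/k$. Call $j$ resonant if $|c_1\|z_{j+1}\|^2-j|<1/2$. Each sample can make at most one integer resonant, and the draws are identically distributed. So the expected number of resonant indices is at most one. With probability at least $1-1/k$, there are at most $k$ of them.

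Delete the resonant factors from $P_{i,t}$ to obtain $\tilde P$. Each deletion changes the product by a matrix of rank at most one, so $\operatorname{rank}(P_{i,t}-\tilde P)\le k$. The inverse of each remaining factor has one singular value at most $2t_1$, and all its other singular values equal one. The product of the $k$ largest singular values is submultiplicative, being the norm of the $k$th exterior power. For $\tilde P^{-1}$ this product is therefore at most $(2t_1)^{t_1}=\sigma^{-k}$. Thus $\tilde P$ has fewer than $k$ singular values below $\sigma$. It follows that $\|P_{i,t}\theta\|\ge\sigma\|\theta\|$ on a subspace of codimension at most $2k$, so $P_{i,t}$ is regular.

Now let $a_j=P_{s,j}a$. Let $\tau$ be the first $j\in[s,t)$ with $\|a_j\|_\Omega\ge d^{-2}\|a_j\|$, and let $\tau=t$ if there is none. For $j<\tau$ we have $\|a_{j+1}\|\ge(1-c_1Md^{-2})\|a_j\|$. Since $t_1Md^{-2}\to0$, this gives $\|a_\tau\|\ge\|a\|/2$, which suffices if $\tau=t$.

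Given $\tau=j<t$ and $A_s,\dots,A_{j-1}$, the matrices $A_j$ and $P_{j+1,t}$ are independent and have their original laws. The latter is regular except with probability $1/k$. Applying (13) to $a_j$ completes the proof. ∎

We can now determine the number of iterations.

**Theorem 3.2.** Under Assumption A, nonlinear SGTSVM satisfies the following. Probabilities refer to both the dataset and the draws.

(i) For large $d$ and every sample sequence, $\rho V2^{\Lambda-2}/\Lambda^2\le G\le2^LV$.

(ii) For every fixed $\gamma\in(0,1)$, with probability $1-o(1)$,
$$f(u_t)\ge\tfrac12\rho^2c_2^2(d+1)>f(u_1)\qquad\text{for all }2\le t\le G^{1-\gamma}.$$

(iii) For every fixed $\varepsilon>0$, $\ln T_\varepsilon/\ln G\to1$ in probability. In particular, with probability $1-o(1)$,
$$2^{(\lambda-o(1))c_1d}\le T_\varepsilon\le2^{(1+o(1))c_1d}.$$

*Proof.* Part (i) follows from Lemmas 3.1 and 3.2, since $t_0\le\Lambda$. For the other parts, fix a dataset as in Lemma 3.3, and let $Y=\|y_{t_1}\|$.

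*From $t_0$ to $t_1$.* In this range the hinge terms may be amplified, so we use short blocks. Fix $\chi\in(0,1/4)$. For $j\ge t_0$ we have $\|A_j\|\le2/\lambda$. Divide $[t_0,t_1]$ into $J$ consecutive blocks $[s,s']$ of length at most $\chi\Lambda/\log_2(2/\lambda)$, with $J$ independent of $d$. For $j\le j'$ in one block, (4) gives
$$\|P_{j,j'}\|\le2^{\chi\Lambda},\qquad\|y_{j'}-P_{j,j'}y_j\|\le t_1V2^{\chi\Lambda}.\tag{15}$$
Apply Lemma 3.4 conditionally on the start of each block. With probability $1-o(1)$, every block satisfies $\|P_{s,s'}y_s\|\ge\eta\|y_s\|$.

We have $\|y_{t_0}\|\ge2^{\Lambda-o(d)}$ and $(\eta/2)^J=2^{-o(d)}$. By induction over the blocks, the error in (15) is at most $\eta\|y_s\|/2$, and $\|y_{s'}\|\ge\eta\|y_s\|/2$. Every block endpoint $s$ therefore satisfies $2^{\Lambda-o(d)}\le\|y_s\|\le2^{o(d)}Y$. Comparing any other index with the two ends of its block through (15), we obtain
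$$2^{(1-\chi)\Lambda-o(d)}\le\|y_j\|\le2^{\chi\Lambda+o(d)}Y\qquad(t_0\le j\le t_1).\tag{16}$$

*Comparison of $Y$ and $G$.* For $j<t_0$ we have $c_1\|z_{j+1}\|^2\ge\rho L\ge2j$, so $A_j$ shortens no vector. Hence $\|y_j\|\le\|y_{t_0}\|+t_0V$. For $j>t_1$, (4) gives $\|y_j\|\le Y+jV$. Together with (16),
$$Y/t_1\le G\le2^{\chi\Lambda+o(d)}Y.$$
Since $\chi$ is arbitrary and $\log_2G\ge\Lambda-o(d)$,
$$\ln Y/\ln G\to1\quad\text{in probability}.\tag{17}$$

*After $t_1$.* Let $T=\lfloor\eta Y/(2V)\rfloor$, which is determined by $y_{t_1}$. By (16) and Lemma 3.1(i), $t_1\le T\le4^L$. Lemma 3.4, applied conditionally on $y_{t_1}$, gives $\|P_{t_1,T}y_{t_1}\|\ge\eta Y$ with probability $1-o(1)$. The factors are contractions, so $\|P_{t_1,t}y_{t_1}\|\ge\eta Y$ for all $t_1\le t\le T$. The hinge terms in (4) contribute at most $TV\le\eta Y/2$. Thus
$$\eta Y/2\le\|y_t\|\le2Y\qquad(t_1\le t\le T).\tag{18}$$
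In particular, $\|u_{t+1}\|\ge V$ in this range. With Lemma 3.2 and (16), we get $\|u_t\|\ge\rho V$ for all $2\le t\le T$. By (17), $\ln T/\ln G\to1$ in probability. This proves (ii). It also proves the lower bound in (iii), because $\rho^2V^2/2>c_2+\varepsilon$ for large $d$.

*The upper bound.* Let $s=t_1+1$ and $T'=\lceil d^4Y\rceil$. On the event (16), $s\|u_s-u^*\|\le3Y$. Lemma 3.1(iii) bounds the conditional expectation of $\|u_{T'}-u^*\|^2$ by $10d^{-8}$. By (6) and Markov's inequality, $T_\varepsilon\le T'$ with probability $1-o(1)$. Now (17) completes the proof. ∎

The constant $\lambda$ tends to one as $\mu R^2\to0$, so the two exponents in (iii) agree in the limit of wide kernels. Part (i) also covers the sampling with equal counts in [3, Corollaries 3.1 and 3.2]. Under Assumption A, the constant $G_1$ in those bounds is therefore necessarily exponential in $d$.

Algorithm 1 of [3] stops updating the hyperplane at the first $t$ with $\|w_{t+1}-w_t\|+|b_{t+1}-b_t|<tol$, and returns $u_{t+1}$. This test does not avoid the slowdown.

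**Corollary 3.1.** Under Assumption A, fix $tol>0$ and let $\tau$ be this stopping time. Then $\ln\tau/\ln G$ and $\ln\|u_{\tau+1}\|/\ln G$ both tend to $1/2$ in probability. Thus, with probability $1-o(1)$, the running time and the returned objective value are both exponential in $d$.

*Proof.* The tested quantity lies between $\|u_{t+1}-u_t\|$ and $\sqrt2\,\|u_{t+1}-u_t\|$. By (2),
$$\|u_t\|-V\le t\|u_{t+1}-u_t\|\le(1+L)\|u_t\|+V.$$
Work on the events in the preceding proof. The test fails for $t\le t_0$ by Lemma 3.2, and for $t_0<t\le t_1$ by (16). For $t_1<t\le T$, (18) gives
$$\frac{\eta Y}{2t^2}-\frac Vt\le\|u_{t+1}-u_t\|\le\frac{4(1+L)Y}{t^2}+\frac Vt.$$
For each fixed $\gamma\in(0,1/2)$ and large $d$, it follows that $Y^{1/2-\gamma}\le\tau\le\lceil Y^{1/2+\gamma}\rceil\le T$. Now use $\|u_{\tau+1}\|=\|y_\tau\|/\tau$ with (17) and (18). ∎

Finally, we isolate the role of sampling.

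**Corollary 3.2.** Under Assumption A, the mean variant has $\sup_t\|u_t\|\ge2^{(\lambda-o(1))c_1d}$. Nevertheless, its expected gap is at most $\varepsilon$ after $\mathrm{poly}(d,1/\varepsilon)$ iterations.

*Proof.* The first claim follows from Lemma 3.2. The second follows from Lemma 3.1(ii), (iii) and inequality (6). ∎

## 4. Conclusion

With step size $1/t$ and independent uniform sampling, the guarantees for SGTSVM cannot be made polynomial. The linear worst case is $2^L$ up to polynomial factors. Under Assumption A, the Gaussian version needs $G^{1+o(1)}=2^{\Theta(d)}$ iterations with high probability. The cause is the sampling of the quadratic term, which turns a brief explosion into a lasting error.

The standard remedy of shifting the step size removes the effect. With steps $1/(t+\lceil L\rceil)$, induction gives $\|u_t\|\le V$, and the proof of Lemma 3.1(iii) gives a polynomial bound.

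The results are asymptotic and assume exact arithmetic. They do not contradict the experiments of [3], whose large scale runs use 100 centres. Theorem 3.2 concerns the objective, and we prove failure of classification only for the dataset (7). It remains open whether $d^{-1}\ln G$ has a deterministic limit, and whether the same recovery time holds for sampling without replacement.
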